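# Computational Limits of the PULSE under Heteroskedastic and Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The p-uncorrelated least squares estimator (PULSE) minimizes prediction error over a confidence region for the causal coefficient of a linear instrumental variable model. Its region is designed for homoskedastic, independent errors, and the resulting non-convex problem can be solved efficiently. We determine how far this can be extended. Consider $q$ instruments and error covariances that vary by a factor of at most $\tau$. Up to a polynomial in the number of regressors and logarithms, the PULSE built on the heteroskedasticity-robust Anderson–Rubin test is accurate once the identification strength exceeds $\sqrt q$. We prove that, unless NP = RP, no polynomial-time estimator can guarantee even the sign of a causal effect when the strength is polynomially smaller than $\min\{\sqrt\tau,q\}$. A new convex version of the PULSE succeeds at strength $\sqrt q+\min\{\sqrt\tau,q\}$, so the exponent is sharp. With serially correlated errors, the sharp dependence on $\tau$ becomes linear, and it is attained by the primal problem that underlies the original PULSE.

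**Keywords:** Causality, instrumental variables, weak instruments, heteroskedasticity, computational lower bounds

## 1 Introduction

Instrumental variables make it possible to estimate causal effects in the presence of hidden confounding. When the instruments are weak, inference is commonly based on inverting a test, such as that of Anderson and Rubin (1949). The PULSE (Jakobsen, 2021, Chapter 2; Jakobsen and Peters, 2022) turns such a test into an estimator by selecting the best predictor among the accepted coefficients. For the homoskedastic Anderson–Rubin test, the solution is a K-class estimator and can be found by binary search, whatever the number of regressors.

Jakobsen (2021, Sections 2.3 and 2.6) leaves open whether other tests also lead to efficient procedures, and whether the approach carries over to errors with a time structure. Both questions matter in practice, where heteroskedasticity and serial correlation invalidate the homoskedastic test.

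We show that there is a computational obstruction, and we locate it. The obstruction applies to every estimator, including those that do not invert a test.

### 1.1 Related Work

The robust Anderson–Rubin statistic is the objective function of the continuously updated estimator (Hansen et al., 1996; Stock and Wright, 2000). The threshold $\sqrt q$ is familiar from the theory of many weak instruments, where jackknife methods attain it under bounded heteroskedasticity (Chao and Swanson, 2005; Newey and Windmeijer, 2009; Mikusheva and Sun, 2022). Moreira, Ridder and Sharifvaghefi (2026) show that general error covariances can carry information that standard tests fail to use. Our construction exploits a related effect.

For a scalar coefficient, algebraic methods minimize the robust statistic and invert the test exactly (Moreira, Newey and Sharifvaghefi, 2026; Schlemper and Moreira, 2026). For many regressors, Gautier and Rose (2022) use convex relaxations. We are not aware of an earlier hardness result for estimation in this linear model, or of a sharp threshold for polynomial-time estimators.

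The closest hardness results concern other models. Zhu (2018) shows that GMM for instrumental quantile regression is NP-hard. Gu et al. (2025) show that finding invariant subsets of predictors is NP-hard, also when the solution is unique, and derive consequences for estimation. Those problems involve non-smooth moments or a search over subsets. Here, the moment conditions are linear and all instruments are valid, so the population problem is a linear system. Deriving statistical lower bounds from worst-case complexity follows Zhang et al. (2014), among others.

Our algorithm uses three known devices: split-sample instruments (Angrist and Krueger, 1995; Dufour and Jasiak, 2001), the volume argument of the ellipsoid method, and Gaussian rounding as in Luo et al. (2007). The matrix square root that weights the instruments is what gives the sharp threshold.

### 1.2 Summary and Contributions

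We measure identification strength by the smallest noncentrality of the robust test among coefficients at a fixed distance or more from the causal one. It is proportional to the sample size. For independent errors, the table shows the strength needed for accurate estimation, up to factors $q^{o(1)}$ and polynomials in the number of regressors.

| Heteroskedasticity | Any estimator | Polynomial time, if NP ≠ RP |
|---|---|---|
| $\tau\le q$ | $\sqrt q$ | $\sqrt q$ |
| $q\le\tau\le q^2$ | $\sqrt q$ | $\sqrt\tau$ |
| $q^2\le\tau\le q^{O(1)}$ | $\sqrt q$ | $q$ |

Section 2 establishes the middle column, which serves as a benchmark. Section 3 contains our main result, the computational lower bound. Section 4 gives the matching algorithm, and Section 5 treats dependent errors. All proofs are in the appendix.

## 2 The PULSE under Heteroskedasticity

### 2.1 Setup and Assumptions

Let $Y=\alpha_0^\top X+U$ with $X\in\mathbb R^d$ and $E[U\mid A]=0$. The instrument $A$ takes $q$ values, which we call environments, and $U$ may be correlated with $X$. Write $D:=d+1$, $W:=(Y,X)\in\mathbb R^D$ and $b(\alpha):=(1,-\alpha)$, and let $b_0:=b(\alpha_0)$. We observe $m$ data points in each environment, $n:=qm\ge3$ in total.

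**Definition 1 (Model class).** The class $\mathcal M(d,q,m,\tau)$ consists of all models with independent observations $W_{e,i}\sim\mathcal N(\theta_e,\Sigma_e)$, $e\le q$, $i\le m$, such that
$$b_0^\top\theta_e=0,\qquad \|\alpha_0\|\le1,\qquad\|\theta_e\|\le1,\qquad I\preceq\Sigma_e\preceq\tau I .$$

For $b\neq0$ and $r>0$, define
$$\Lambda(b):=m\sum_{e=1}^q\frac{(b^\top\theta_e)^2}{b^\top\Sigma_eb},\qquad \Lambda_r:=\inf_{\|\alpha-\alpha_0\|\ge r}\Lambda(b(\alpha)).$$
We call $\Lambda_r$ the *identification strength*. Its definition does not depend on a choice of test: $\Lambda(b(\alpha))/2$ is the smallest Kullback–Leibler divergence between the data distribution and one with the same covariances in which $\alpha$ satisfies the moment conditions.

We fix a level $p\in(0,1/6)$, denoted by $p_{\min}$ in Jakobsen (2021). The letter $C$ denotes sufficiently large constants that depend only on $p$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Algorithms may be randomized and read the data to polynomially many binary digits.

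### 2.2 The Robust PULSE

Let $\bar W_e$ and $\hat\Sigma_e$ be the sample mean and unbiased sample covariance in environment $e$. The robust Anderson–Rubin statistic is
$$T(\alpha):=m\sum_{e=1}^q\frac{(b(\alpha)^\top\bar W_e)^2}{b(\alpha)^\top\hat\Sigma_e\,b(\alpha)} .$$
At $\alpha_0$, it is a sum of $q$ independent $F(1,m-1)$ variables. Let $Q$ be the $1-p$ quantile of that sum and let $\mathcal A:=\{\alpha:T(\alpha)\le Q\}$. The *robust PULSE* minimizes the least squares loss $l^n_{\mathrm{OLS}}$ over $\mathcal A$.

**Theorem 2 (Accuracy of the robust PULSE).** *Let $\ell:=\log(n\tau)$. Suppose that $m\ge\max\{q,Cd\ell\}$ and $\Lambda_r\ge C(\sqrt{qd\ell}+d\ell)$. With probability at least $1-2p$, the region $\mathcal A$ contains $\alpha_0$ and all its points are within distance $r$ of $\alpha_0$.*

Thus heteroskedasticity costs only a logarithm. The order $\sqrt q$ is known to be necessary (cf. Mikusheva and Sun, 2022), and we record this in our notation.

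**Proposition 3 (Statistical lower bound).** *Let $r\le1/4$. No estimator finds the sign of $\alpha_0$ with probability at least $2/3$ in all models in $\mathcal M(1,q,m,1)$ with $|\alpha_0|=1/2$ and $\Lambda_r\ge r^2\sqrt q/8$.*

## 3 A Computational Lower Bound

Consider an environment in which one hidden variable has standard deviation of order $J\gg1$. The residual variance is then small only for coefficients in a slab of width about $1/J$. Inside the slab, a mean residual of size $a/\sqrt m$ gives noncentrality of order $a^2$. Far from the slab, it gives only $a^2/J^2$.

With $J$ such environments, we can reject every value of a linear form $c^\top\alpha$ except those near a prescribed finite set. The total information about which of the remaining values is the true one is only of order $a^2/J$. A satisfiability problem is a list of constraints of this kind.

**Proposition 4 (Embedding of satisfiability).** *Let $r\in(0,1/4]$ be rational. Let $\varphi$ be a 3-CNF formula with $d$ variables, $k$ clauses and exactly one satisfying assignment $x^*\in\{-1,1\}^d$. Put $N:=d+k$, and let $J\ge100/r$ be an integer. Suppose that $m\ge q\ge NJ$ and $\tau\ge37d^2J^2$. Then there is a model in $\mathcal M(d,q,m,\tau)$ with the following properties.*

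*(i) The first causal coefficient is $\alpha_{0,1}=x_1^*/2$.*

*(ii) The strength satisfies $\Lambda_r\ge10^{-9}r^4J/N$.*

*(iii) The distribution of the entire sample is within total variation distance $0.08$ of a Gaussian distribution with the same covariances. The parameters of the latter are computable in polynomial time from $(\varphi,r,J,q,m)$, without knowledge of $x^*$.*

**Theorem 5 (Computational lower bound).** *Fix $r\in(0,1/4]$, $\gamma>0$, $s<\min\{\gamma/2,1\}$ and $K\ge1$. Consider all models in $\mathcal M(d,q,m,\tau)$ with*
$$m=q\ge Kd^K,\qquad\tau=q^\gamma,\qquad|\alpha_{0,1}|=1/2,\qquad\Lambda_r\ge q^s .$$
*Suppose that a polynomial-time algorithm, given the data and the true matrices $\Sigma_e$, finds the sign of $\alpha_{0,1}$ with probability at least $2/3$ in each of these models. Then NP = RP.*

For $\gamma>1$, we may take $s>1/2$ and $K$ large, so that Theorem 2 applies to the same models. Every point of $\mathcal A$ then reveals the sign. Unless NP = RP, it is therefore impossible in polynomial time to compute the robust PULSE, to compute the continuously updated estimator $\arg\min T$, or even to find a point of $\mathcal A$. This holds for data from correctly specified models with valid instruments.

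## 4 A Polynomial-Time Version of the PULSE

We now construct an ellipsoidal confidence region that matches Theorem 5. The algorithm works in rounds. In each round, one fold of the data is used to compress the $q$ instruments into $D$ new ones. A second fold evaluates the resulting moment conditions, which are used to shrink the ellipsoid.

**Algorithm 1 (Ellipsoidal PULSE).**

1. Set $L:=\lceil D\log_2(16n)\rceil$, $B:=4LD/p$, $m':=\lfloor m/(4L)\rfloor$ and $\Omega_0:=I$.
2. Let $S_e$ be twice the sample covariance of the first $\lceil m/2\rceil$ observations in environment $e$. Set $\rho:=\min\{q,\max_e(\|S_e\|\|S_e^{-1}\|)^{1/2}\}$.
3. From the remaining observations in environment $e$, form $2L$ disjoint folds of size $m'$. Let $Z_e^{(j)}$ be $\sqrt{m'}$ times the mean of fold $j$.
4. For $k=1,\dots,L$, set $R:=\Omega_{k-1}^{-1/2}$, $c_e:=\|RS_eR\|$ and $V_e:=RS_eR/c_e$, and compute
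$$h_e:=(V_e+\rho^{-2}I)^{-1/2}\frac{RZ_e^{(2k-1)}}{\sqrt{c_e}},\qquad y_e:=\frac{RZ_e^{(2k)}}{\sqrt{c_e}},$$
$$M_k:=\frac{\sum_eh_ey_e^\top}{1+(\sum_e\|h_e\|^2)^{1/2}},\qquad \Omega_k:=R^{-1}\Big(I+\frac{M_k^\top M_k}{B}\Big)R^{-1}.$$
5. Return the minimizer of $l^n_{\mathrm{OLS}}$ over $\mathcal E:=\{\alpha:b(\alpha)^\top\Omega_Lb(\alpha)\le6\}$, or $0$ if $\mathcal E$ is empty.

Step 4 requires $O(Lq)$ eigendecompositions of $D\times D$ matrices. Step 5 is a convex problem with one quadratic constraint. As for the original PULSE, it can be solved by binary search over a penalty parameter. The algorithm uses neither $\tau$ nor $r$.

**Theorem 6 (Accuracy of the ellipsoidal PULSE).** *Let $m\ge Cd\log n$. There is an event of probability at least $1-p$ on which $\alpha_0\in\mathcal E$. If*
$$\Lambda_r\ge Cd^5(\log n)^2\big(\sqrt q+\min\{\sqrt\tau,q\}\big),$$
*then, on the same event, all points of $\mathcal E$ are within distance $10r$ of $\alpha_0$.*

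To compare the bounds, fix $\gamma\ge0$ and $r\in(0,1/25]$. Call an exponent $s$ *attainable* if, for some $K$, an estimator has error less than $1/2$ with probability at least $2/3$ in all models with $m=q\ge Kd^K$, $\tau=q^\gamma$ and $\Lambda_r\ge q^s$.

**Corollary 7 (Sharp exponents).** *The infimum of the attainable exponents is $1/2$. If NP ≠ RP, the infimum of the exponents attainable in polynomial time is*
$$\max\big\{1/2,\ \min\{\gamma/2,\,1\}\big\}.$$

## 5 Dependent Errors

With independent errors, the computational threshold stops growing at $q$, however large $\tau$ is. Serial correlation removes this cap.

Regard $e$ as a time period and $i$ as a unit that is observed in all periods. Assume that the stacked vectors $(W_{1,i},\dots,W_{q,i})$, $i\le m$, are i.i.d. Gaussian with covariance $I\preceq\Sigma\preceq\tau I$. The conditions on $\alpha_0$ and $\theta_e$ are unchanged. Let $\Theta$ and $\bar W$ be the $q\times D$ matrices with rows $\theta_e^\top$ and $\bar W_e^\top$, and put
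$$V(b):=(I_q\otimes b)^\top\Sigma\,(I_q\otimes b),\qquad\Lambda(b):=m(\Theta b)^\top V(b)^{-1}\Theta b .$$
For block diagonal $\Sigma$, this is the earlier definition.

We now obtain the statistic $T$ by replacing $\Theta$ and $\Sigma$ in $\Lambda$ with their sample versions. At $\alpha_0$ it has Hotelling's distribution, whose $1-p$ quantile $Q$ defines $\mathcal A$. The two-stage least squares loss is $l^n_{\mathrm{IV}}(\alpha)=\|\bar Wb(\alpha)\|^2/q$.

**Theorem 8 (Dependent errors).**

*(a) If $m\ge Cqd$ and $\Lambda_r\ge Cqd$, the conclusion of Theorem 2 holds for $\mathcal A$.*

*(b) If $\Lambda_r\ge C\tau qd$, the same conclusion holds for the convex region $\{\alpha:l^n_{\mathrm{IV}}(\alpha)\le2\tau/(pm)\}$.*

*(c) Fix $r\in(0,1/4]$, $s<1$ and $K\ge1$. Consider all models with $m=\tau\ge K(qd)^K$, $|\alpha_{0,1}|=1/2$ and $\Lambda_r\ge\tau^s$ in which only disjoint pairs of consecutive periods are correlated. Unless NP = RP, no polynomial-time algorithm finds the sign of $\alpha_{0,1}$ with probability at least $2/3$ in each of these models, even if it is given $\Sigma$.*

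Minimizing $l^n_{\mathrm{OLS}}$ over the region in (b) is the primal problem of Jakobsen (2021, Section 2.3.4) with a conservative constraint bound. By (a), its dependence on $\tau$ is statistically unnecessary. By (c), no polynomial-time method improves the exponent of $\tau$.

## 6 Summary and Future Work

The PULSE remains statistically near-optimal when its test is made robust to heteroskedasticity. Unless NP = RP, its accuracy can be matched in polynomial time up to heteroskedasticity of order $q$, and not polynomially beyond. The price of polynomial time then grows to a factor of about $\sqrt q$ in sample size. Under serial correlation, it is not bounded by any polynomial in $q$ and $d$.

The lower bounds are worst-case statements, and they extend to every larger model class. The upper bounds use Gaussian errors and a balanced design, and we have not optimized their dependence on $d$. It would be interesting to find that dependence, and to identify conditions on the covariances under which the robust PULSE itself is tractable. Our results do not concern other tests under homoskedasticity, such as Kleibergen's.

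## Appendix A: Auxiliary Results

We use three published results.

- **(F1)** Let $\hat\Sigma$ be the sample covariance of $k+1$ i.i.d. Gaussian vectors in $\mathbb R^D$ with covariance $\Sigma\succ0$. With probability at least $1-2e^{-t^2/2}$, the square roots of all eigenvalues of $\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$ are within $(\sqrt D+t)/\sqrt k$ of $1$ (Davidson and Szarek, 2001, Theorem II.13).
- **(F2)** A chi-squared variable with $q$ degrees of freedom and noncentrality $\Lambda$ exceeds $q+\Lambda-2\sqrt{(q+2\Lambda)x}$ with probability at least $1-e^{-x}$ (Birgé, 2001, Lemma 8.1).
- **(F3)** Suppose that a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every 3-CNF formula that has exactly one. Then NP = RP (Valiant and Vazirani, 1986; the usual conversion to 3-CNF preserves the number of solutions).

**Lemma 9.** *Let $V\succ0$ with $\|V\|\ge1$, and let $g\sim\mathcal N(0,I)$. For every vector $\nu$,*
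$$E\,\frac{(g^\top\nu)^2}{g^\top Vg}\le\nu^\top V^{-1/2}\nu .$$

**Proof.** We may assume that $V=\mathrm{diag}(\sigma_1^2,\dots,\sigma_D^2)$ with $\sigma_1\ge1$. Mixed terms vanish by symmetry, so it suffices to show that $E[g_i^2/g^\top Vg]\le1/\sigma_i$. For $i=1$, the ratio is at most $\sigma_1^{-2}\le\sigma_1^{-1}$. For $i\ne1$, polar coordinates give
$$E\frac{g_i^2}{g^\top Vg}\le E\frac{g_i^2}{\sigma_1^2g_1^2+\sigma_i^2g_i^2}=\frac1{\sigma_i(\sigma_1+\sigma_i)}\le\frac1{\sigma_i}.\qquad\square$$

## Appendix B: Proofs of Results in Section 2

**Proof of Theorem 2.** The region covers $\alpha_0$ with probability $1-p$. By (F1) and a union bound, with probability at least $1-p/3$,
$$(1-\varepsilon)\Sigma_e\preceq\hat\Sigma_e\preceq(1+\varepsilon)\Sigma_e\quad\text{for all }e,\qquad\varepsilon:=C\sqrt{d\ell/m}\le1/2 .$$
Since $m\ge q$, we have $\varepsilon q\le C\sqrt{qd\ell}$. Define $t(b)\in\mathbb R^q$ by
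$$t_e(b):=\Big\langle\frac{\Sigma_e^{1/2}b}{\|\Sigma_e^{1/2}b\|},\ \sqrt m\,\Sigma_e^{-1/2}\bar W_e\Big\rangle .$$
Then $\|t(b)\|^2$ is chi-squared with $q$ degrees of freedom and noncentrality $\|Et(b)\|^2=\Lambda(b)$. On the event above,
$$(1-\varepsilon)\|t(b(\alpha))\|^2\le T(\alpha)\le(1+2\varepsilon)\|t(b(\alpha))\|^2 .$$
Applying this at $\alpha_0$, together with Chebyshev's inequality, shows that $Q\le q+C\sqrt{qd\ell}$.

On the unit sphere, the map $b\mapsto\Sigma_e^{1/2}b/\|\Sigma_e^{1/2}b\|$ is $2\sqrt\tau$-Lipschitz. Moreover, $E\sum_em\|\Sigma_e^{-1/2}\bar W_e\|^2\le n+qD\le2n$. Hence, with probability at least $1-p/3$, both $t$ and $Et$ are $C\sqrt{n\tau}$-Lipschitz on the sphere.

Take an $(n\tau)^{-1/2}$-net of the sphere with at most $(3\sqrt{n\tau})^D$ points. By (F2) with $x=Cd\ell$, with probability at least $1-p/3$, every net point $b'$ satisfies
$$\|t(b')\|^2\ge q+\Lambda(b')/2-2\sqrt{qx}-4x .$$

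Let $\|\alpha-\alpha_0\|\ge r$, and let $b'$ be the net point nearest to $b(\alpha)/\|b(\alpha)\|$. Then $\Lambda(b')^{1/2}\ge\Lambda_r^{1/2}-C$ and $\|t(b(\alpha))\|\ge\|t(b')\|-C$. If the constant in the assumption on $\Lambda_r$ is large enough, we obtain in turn
$$\Lambda(b')\ge\Lambda_r/2,\qquad\|t(b')\|^2\ge q+\Lambda_r/5,\qquad\|t(b(\alpha))\|^2\ge q+\Lambda_r/6 .$$
Therefore $T(\alpha)\ge q-\varepsilon q+\Lambda_r/12>Q$. $\square$

**Proof of Proposition 3.** For $\alpha_0=\pm1/2$, let $v$ be a unit vector orthogonal to $b_0$. Take $\Sigma_e=I$ and $\sqrt m\,\theta_e=\pm av$ with independent uniform signs, where $a^2:=1/(4\sqrt q)$. For every choice of signs and $|\alpha-\alpha_0|\ge r$,
$$\Lambda(b(\alpha))=\frac{4qa^2(\alpha-\alpha_0)^2}{5(1+\alpha^2)}\ge\frac{qa^2r^2}2=\frac{r^2\sqrt q}8 .$$
Each of the two mixtures has chi-squared divergence $\cosh(a^2)^q-1\le e^{1/32}-1$ from the distribution with zero means. Each is thus within total variation distance $0.09$ of that distribution. The two mixtures are at distance less than $1/3$, so no test is correct with probability $2/3$ under both. $\square$

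## Appendix C: Proofs of Results in Section 3

Define $\xi(\alpha):=(2\alpha_1,2d\alpha_2,\dots,2d\alpha_d)$. This linear bijection satisfies
$$\|\alpha-\alpha'\|\le\|\xi(\alpha)-\xi(\alpha')\|_\infty. \tag{1}$$

**Proof of Proposition 4.** Let $\alpha_0$ be given by $\xi(\alpha_0)=x^*$. Then $\|\alpha_0\|\le1$ and (i) holds.

*Constraints.* We encode $\varphi$ by $N$ constraints of the form $c^\top\alpha\in\mathcal Z$.

- For variable $i$, take $c^\top\alpha=\xi_i(\alpha)$ and $\mathcal Z=\{-1,1\}$.
- For a clause, let $c^\top\alpha$ be the sum of $\pm\xi_i(\alpha)$ over its three literals, with a minus sign for negated ones, and take $\mathcal Z=\{-1,1,3\}$.

The vector $\alpha_0$ satisfies all constraints. Let $\Phi_c:\mathbb R^D\to\mathbb R^2$ be the linear map with $\Phi_cb(\alpha)=(1,c^\top\alpha)$. Then $\|\Phi_c\|\le6d$.

*Environments.* For $j=1,\dots,J$, put $t_j:=-1+2j/J$ and $v_j:=(1-t_j^2,2t_j)/(1+t_j^2)$. These are rational unit vectors with angles $2\arctan t_j$. Every unit vector in $\mathbb R^2$ is therefore within distance $2/J$ of some $\pm v_j$. Let $v_j^\perp$ be $v_j$ rotated counterclockwise by $\pi/2$, and set
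$$\eta:=r/13,\qquad a^2:=\eta^2J/(500N).$$

For every constraint $(c,\mathcal Z)$ and every $j$ such that
$$|v_j^\top(1,z)|\ge\eta\quad\text{for all }z\in\mathcal Z, \tag{2}$$
we create one environment. With $u:=\Phi_c^\top v_j$ and $w:=\Phi_c^\top v_j^\perp$, its parameters are
$$\Sigma_e:=I+J^2uu^\top,\qquad\sqrt m\,\theta_e:=a\Big(w-\frac{w^\top b_0}{u^\top b_0}\,u\Big).$$
This gives at most $NJ\le q$ environments. The remaining ones have $\theta_e=0$ and $\Sigma_e=I$.

Since $c^\top\alpha_0\in\mathcal Z$, we have
$$|u^\top b_0|\ge\eta,\qquad(u^\top b_0)^2+(w^\top b_0)^2=1+(c^\top\alpha_0)^2\le10. \tag{3}$$
Clearly $b_0^\top\theta_e=0$ and $I\preceq\Sigma_e\preceq37d^2J^2I$. By (3), $m\|\theta_e\|^2\le360d^2a^2/\eta^2\le dJ\le m$. The model thus belongs to $\mathcal M(d,q,m,\tau)$.

*Proof of (iii).* In each constructed environment, replace $\sqrt m\,\theta_e$ by $aw$. The resulting parameters, and the selection rule (2), do not involve $x^*$. Since $u^\top\Sigma_e^{-1}u\le J^{-2}$, the Kullback–Leibler divergence between the two distributions of the sample is at most
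$$\frac12\cdot NJ\cdot\frac{10a^2}{\eta^2J^2}=\frac1{100}.$$
Pinsker's inequality gives (iii).

*Proof of (ii).* Let $\|\alpha-\alpha_0\|\ge r$ and $b:=b(\alpha)$. We claim that some constraint satisfies, with $z:=c^\top\alpha$ and $\psi:=(1,z)$,
$$\mathrm{dist}(z,\mathcal Z)\ge2\eta\|\psi\|,\qquad\|b\|^2\le5\|\psi\|^2. \tag{4}$$

If $\|\xi(\alpha)\|_\infty\ge2$, take the constraint of the variable with the largest $|\xi_i(\alpha)|$. Then $\mathrm{dist}(z,\mathcal Z)=|z|-1\ge\|\psi\|/\sqrt5$, and $\|b\|\le\|\psi\|$ by (1).

Otherwise, $\|b\|^2\le5$, and $1\le\|\psi\|\le\sqrt{37}<13/2$ for every constraint. It then suffices to find a constraint with $\mathrm{dist}(z,\mathcal Z)\ge r$. If there were none, then $\|\xi(\alpha)-x\|_\infty<r$ for some $x\in\{-1,1\}^d$. A clause violated by $x$ would have $z<-9/4$, which is far from $\mathcal Z$. So $x$ satisfies $\varphi$, that is, $x=x^*$. By (1), this contradicts $\|\alpha-\alpha_0\|\ge r$, and (4) follows.

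Choose $j$ such that $v_j$ is within distance $2/J$ of a unit vector orthogonal to $\psi$. For all $z'\in\mathcal Z$,
$$|v_j^\top(1,z')|\ge\frac{|z-z'|}{\|\psi\|}-\frac{2\sqrt{10}}J\ge\eta,$$
by (4) and $J\ge100/r$. Hence (2) holds, and the corresponding environment $e$ exists. In this environment, $|u^\top b|=|v_j^\top\psi|\le2\|\psi\|/J$, so $b^\top\Sigma_eb\le9\|\psi\|^2$.

Determinants are invariant under rotation, which gives
$$\sqrt m\,b^\top\theta_e=a\,\frac{(u^\top b_0)(w^\top b)-(w^\top b_0)(u^\top b)}{u^\top b_0}=a\,\frac{z-c^\top\alpha_0}{u^\top b_0}.$$
By (3) and (4),
$$\Lambda(b)\ge\frac{4a^2\eta^2\|\psi\|^2}{10\cdot9\|\psi\|^2}\ge10^{-9}\,\frac{r^4J}N .\qquad\square$$

**Proof of Theorem 5.** Since $\Lambda_r$ is nondecreasing in $r$, we may apply Proposition 4 with a smaller, rational $r$. Fix a rational $s'$ with $\max\{s,0\}<s'<\min\{\gamma/2,1\}$. Given a uniquely satisfiable $\varphi$, let $m=q$ be a fixed power of $2N$, and let $J:=\lfloor q^{s'}\rfloor$. If the power is large enough, then
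$$J\ge100/r,\quad NJ\le q,\quad37d^2J^2\le q^\gamma,\quad10^{-9}r^4J/N\ge q^s,\quad q\ge Kd^K .$$
The model of Proposition 4 is then among those in the theorem.

Run the algorithm on a sample from the distribution in Proposition 4(iii), supplying the rational matrices $\Sigma_e$. The rounded sample can be generated in polynomial time up to total variation error $0.01$. Indeed, each coordinate has variance at least one, so it is exponentially unlikely to be exponentially close to a rounding boundary.

The output equals $x_1^*$ with probability at least $2/3-0.09>0.57$. A majority vote over $O(\log(2d))$ independent runs reduces the error probability to $1/(2d)$. Repeating this with each variable in the first position recovers $x^*$ with probability at least $1/2$. The claim follows from (F3). $\square$

## Appendix D: Proofs of Results in Section 4

**Proof of Theorem 6.** The assumption on $m$ gives $m\ge4L$, and hence $m/m'\le8L$. By (F1), with probability at least $1-p/4$, we have $\Sigma_e\preceq S_e\preceq3\Sigma_e$ for all $e$. We condition on such matrices $S_e$. In particular, $1\le\rho\le\min\{\sqrt{3\tau},q\}$.

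In round $k$, define
$$\nu_e:=\sqrt{m'/c_e}\,R\theta_e,\qquad G_e:=(V_e+\rho^{-2}I)^{-1/2},\qquad\sigma_k:=\sum_e\nu_e^\top G_e\nu_e .$$
Since $\|V_e\|=1$, we have $I/\sqrt2\preceq G_e\preceq\rho I$ and $G_eV_eG_e\preceq I$. Given the earlier rounds, the vectors $\zeta_e:=h_e-G_e\nu_e$ and $y_e-\nu_e$, $e\le q$, are therefore independent and centered, with covariances at most $I$.

Write $M_k=\bar M_k+E_k$, where $\bar M_k$ is obtained from $M_k$ by replacing $y_e$ with $\nu_e$. Conditionally on the earlier rounds,
$$E\|E_k\|_F^2\le D,\qquad E\Big(\sum_e\zeta_e^\top\nu_e\Big)^2\le\sqrt2\,\sigma_k,\qquad E\sum_e\|\zeta_e\|^2\le qD .$$
Put $F:=DB=4LD^2/p$. By Markov's inequality and a union bound, each of the following three statements fails with probability at most $p/4$:
$$\sum_{k=1}^L\|E_k\|_F^2\le B;\qquad\Big|\sum_e\zeta_e^\top\nu_e\Big|\le\sqrt{F\sigma_k}\ \text{ for all }k;\qquad\sum_e\|\zeta_e\|^2\le Fq\ \text{ for all }k. \tag{5}$$
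From now on, we fix data for which (5) holds.

*Step 1: Coverage.* Since $\theta_e^\top b_0=0$, we have $\bar M_kR^{-1}b_0=0$. Hence
$$b_0^\top\Omega_kb_0\le(1+\|E_k\|_F^2/B)\,b_0^\top\Omega_{k-1}b_0 .$$
By (5), $b_0^\top\Omega_kb_0\le\exp(1)\|b_0\|^2<6$ for all $k$, so $\alpha_0\in\mathcal E$. The matrices $\Omega_k$ increase from $I$, so we also have $1/3\le\|R\|^2\le1$ in every round. As $S_e\succeq I$, this gives $c_e\ge1/3$.

*Step 2: In some round, $\sigma_k$ is small.* By the Cauchy–Schwarz inequality, $\|\bar M_kR^{-1}\|^2\le\sum_e\|R^{-1}\nu_e\|^2\le3qm'$. Therefore
$$\|\Omega_k\|\le(1+2\|E_k\|_F^2/B)\|\Omega_{k-1}\|+6qm'/B .$$
Iterating and using (5) gives $\|\Omega_L\|\le8n$, and thus $\det\Omega_L\le(8n)^D<2^L$. On the other hand,
$$\det\Omega_k\ge(1+\|M_k\|_F^2/B)\det\Omega_{k-1}.$$
So there is a round $k$ with $\|M_k\|_F^2<B$, which we now fix.

In this round, $\|\bar M_k\|_F\le2\sqrt B$, and hence $\operatorname{tr}\bar M_k\le2\sqrt F$. Using (5) and $\sum_e\|G_e\nu_e\|^2\le\rho\sigma_k$, we get
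$$\sigma_k-\sqrt{F\sigma_k}\le\sum_eh_e^\top\nu_e\le2\sqrt F\big(1+\sqrt{\rho\sigma_k}+\sqrt{Fq}\big).$$
Thus $\sigma_k\le3\sqrt{F\rho\sigma_k}+4F\sqrt q$, which implies
$$\sigma_k\le9F(\rho+\sqrt q). \tag{6}$$

*Step 3: A random point of the ellipsoid has small noncentrality.* Let $g\sim\mathcal N(0,I_D)$ be an auxiliary vector. Each of the following events has probability at least $0.9$:
$$\min_eg^\top V_eg\ge\frac1{100\rho^2};\qquad\|g\|^2\le10D;\qquad\sum_e\frac{(g^\top\nu_e)^2}{g^\top(V_e+\rho^{-2}I)g}\le10\sigma_k .$$
The last two follow from Markov's inequality and Lemma 9. For the first, there are two cases.

- If $\rho=q$, note that each $g^\top V_eg$ is at least the square of a standard normal variable, and take a union bound over $e$.
- Otherwise, $\rho^2\ge\|S_e\|\|S_e^{-1}\|$, so $g^\top V_eg\ge\|Rg\|^2/(\rho^2\|R\|^2)$ for all $e$. The ratio $\|Rg\|^2/\|R\|^2$ is at least the square of a standard normal variable.

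On the first two events, $g^\top(V_e+\rho^{-2}I)g\le(1+1000D)\,g^\top V_eg$. Hence, with probability at least $0.7$,
$$\Lambda(Rg)\le\frac{3m}{m'}\sum_e\frac{(g^\top\nu_e)^2}{g^\top V_eg}\le CLD\,\sigma_k\le CL^2D^3(\rho+\sqrt q)<\Lambda_r ,$$
by (6) and the assumption on $\Lambda_r$.

*Step 4: The ellipsoid is thin.* Let $\Delta:\mathbb R^D\to\mathbb R^d$ be the linear map with $\Delta b(\alpha)=\alpha-\alpha_0$. The function $\Lambda$ is invariant under scaling, and $(Rg)_1\neq0$ almost surely. Step 3 therefore shows that $\|\Delta Rg\|<r|(Rg)_1|$ with probability at least $0.7$.

Moreover, $|(Rg)_1|\le2$ with probability at least $0.95$, and $\|\Delta Rg\|\ge\|\Delta R\|/2$ with probability at least $0.6$. These three events intersect, so $\|\Delta R\|\le4r$. For $\alpha\in\mathcal E$, we have $\|R^{-1}b(\alpha)\|^2\le b(\alpha)^\top\Omega_Lb(\alpha)\le6$. Thus $\|\alpha-\alpha_0\|\le4\sqrt6\,r<10r$. $\square$

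On the event above, all matrices inverted in Algorithm 1 have norms and inverse norms bounded by a polynomial in $n\tau$, and all scalar denominators are at least $1/3$. Rounding errors grow by a polynomial factor per round, so polynomially many digits suffice.

**Proof of Corollary 7.** For every $\varepsilon>0$ and $K$ large enough, the condition $q\ge Kd^K$ makes the constants, powers of $d$ and logarithms in Theorems 2 and 6 smaller than $q^\varepsilon$. It also ensures their conditions on $m=q$. This gives both upper bounds.

An estimator with error less than $1/2$ determines the sign of $\alpha_{0,1}$ when $|\alpha_{0,1}|=1/2$. The lower bounds therefore follow from Proposition 3, with $q\to\infty$, and from Theorem 5. $\square$

## Appendix E: Proofs of Results in Section 5

**Proof of Theorem 8.** *(a)* Write $\sqrt m(\bar W-\Theta)b=(I_q\otimes b)^\top\Sigma^{1/2}g$ with $g\sim\mathcal N(0,I_{qD})$. The matrix $V(b)^{-1/2}(I_q\otimes b)^\top\Sigma^{1/2}$ has norm one for every $b\ne0$. By (F1) and Markov's inequality, with probability at least $1-p$, we have both $\Sigma/2\preceq\hat\Sigma\preceq2\Sigma$ and $\|g\|^2\le2qD/p$. On this event, for all $\alpha$,
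$$T(\alpha_0)\le4qD/p,\qquad\sqrt{2T(\alpha)}\ge\sqrt{\Lambda(b(\alpha))}-\sqrt{2qD/p}.$$
The first inequality implies $Q\le4qD/p$. The second then excludes all $\alpha$ with $\|\alpha-\alpha_0\|\ge r$. Coverage holds with probability $1-p$ by the choice of $Q$.

*(b)* We have $E\,l^n_{\mathrm{IV}}(\alpha_0)\le2\tau/m$, so coverage follows from Markov's inequality. Similarly, $m\|\bar W-\Theta\|_F^2\le\tau qD/p$ with probability at least $1-p$. Since $V(b)\succeq\|b\|^2I$, we have $m\|\Theta b\|^2\ge\Lambda(b)\|b\|^2$. For $\|\alpha-\alpha_0\|\ge r$, it follows that
$$\sqrt m\,\|\bar Wb(\alpha)\|\ge\big(\sqrt{\Lambda_r}-\sqrt{\tau qD/p}\big)\|b(\alpha)\|>\sqrt{2\tau q/p}.$$
So $\alpha$ is outside the region.

*(c)* Let $\varphi$ be a uniquely satisfiable 3-CNF formula. For each clause, introduce new variables $x',x''\in\{-1,1\}$ and the equation
$$(\text{sum of the three signed literals})-2-x'-2x''=0 .$$
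It has exactly one solution $(x',x'')$ if the clause is satisfied, and none otherwise. The resulting linear system thus has a unique solution $x^*\in\{-1,1\}^d$, where $d$ now counts all variables. Define $\alpha_0$ by $\xi(\alpha_0)=x^*$, and set
$$\beta^2:=\tau/(10d^2),\qquad a^2:=\beta^2/(50d),\qquad m=\tau\ge2.$$

We create mutually independent blocks of periods.

- For each equation, create one period with covariance $I$ and $\sqrt m\,\theta_e=af$. Here, $f^\top b(\alpha)$ is the left-hand side of the equation evaluated at $\xi(\alpha)$.
- For each variable $i$, let $u,v\in\mathbb R^D$ satisfy $u^\top b(\alpha)=1$ and $v^\top b(\alpha)=\xi_i(\alpha)$ for all $\alpha$. Create a pair of consecutive periods with stacked mean and covariance
$$\frac a{\sqrt m}\left[\binom vu-x_i^*\binom uv\right],\qquad I+\beta^2\binom uv\binom uv^{\!\top}.$$

Then $q\le3d$, $I\preceq\Sigma\preceq\tau I$ and $m\|\theta_e\|^2\le(14d)^2a^2\le m$. Also $\Theta b_0=0$, because $(x_i^*)^2=1$. Deleting the terms that contain $x_i^*$ gives a distribution that is computable from $\varphi$. Its Kullback–Leibler divergence from the model is at most $da^2/(2\beta^2)=1/100$.

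It remains to bound $\Lambda_r$. Write $b=b(\alpha)$ and $\xi=\xi(\alpha)$. For pair $i$, the block of $V(b)$ is $\|b\|^2I+\beta^2(1,\xi_i)(1,\xi_i)^\top$, and the block of $\sqrt m\,\Theta b$ is $a(\xi_i-x_i^*)(1,-x_i^*)$. The Cauchy–Schwarz inequality in the direction $(\xi_i,-1)$ gives
$$\Lambda(b)\ge\frac{a^2(\xi_i^2-1)^2}{\|b\|^2(1+\xi_i^2)}. \tag{7}$$

Let $\|\alpha-\alpha_0\|\ge r$. There are three cases.

- If $\|\xi\|_\infty\ge2$, apply (7) to the largest coordinate. By (1), $\|b\|^2\le1+\xi_i^2$, so $\Lambda(b)\ge9a^2/25$.
- If $\|\xi\|_\infty<2$, then $\|b\|^2\le5$. If, in addition, some $\xi_i$ has distance at least $r$ from $\{-1,1\}$, then (7) gives $\Lambda(b)\ge a^2r^2/25$.
- Otherwise, $\|\xi-x\|_\infty<r$ for some $x\in\{-1,1\}^d$, and $x\ne x^*$ by (1). The left-hand side of some equation is then a nonzero even integer at $x$. At $\xi$, its absolute value is at least $2-6r\ge1/2$. The corresponding period gives $\Lambda(b)\ge a^2/20$.

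Thus $\Lambda_r\ge a^2r^2/25=r^2\tau/(12500d^3)$. If $\tau$ is a sufficiently large fixed power of $2d$, then $\Lambda_r\ge\tau^s$ and $\tau\ge K(qd)^K$. The simulation and majority vote in the proof of Theorem 5 now apply without change. $\square$
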